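\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mD}{\mathbf D}
\newcommand{\mE}{\mathbf E}
\newcommand{\mF}{\mathbf F}
\newcommand{\mL}{\mathbf L_0}
\newcommand{\mN}{\mathbf N}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\newcommand{\mT}{\mathbf T}
\newcommand{\mW}{\mathbf W}
\newcommand{\mfu}{\mathbf u}
\newcommand{\bv}{\bar{\mathbf v}}
\newcommand{\bc}{\bar c}
\newcommand{\Lp}{\mathrm L}
\newcommand{\Hp}{\mathrm H}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\spn}{span}

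\begin{document}
\begin{frontmatter}

\title{A short proof of linearized stability for neural field\\ traveling waves with stable end states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the principle of linearized stability in $\Lp^2$ for traveling waves of a two-population neural field on the line, with a smooth firing rate and kernels in $\Lp^1\cap\Lp^2$. A wave is exponentially orbitally stable if its end states are linearly stable, zero is an algebraically simple eigenvalue, and all other eigenvalues have negative real part. The proof needs no phase condition, Fredholm theory, resolvent estimate or spectral projector. Habib and Veltz stated the principle with no condition on the end states and with zero only geometrically simple. We show by an example that their statement is false as printed. We also show that, under their hypotheses, our conditions are necessary. The short proof therefore covers every case in which their statement is true.
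\end{abstract}

\end{frontmatter}

\section{Introduction}

Propagating activity is observed in many cortical areas \cite{muller}, and neural fields with an excitatory and an inhibitory population are a standard model for it \cite{harris}. To decide whether a traveling wave (TW) of such a model is stable, one usually computes eigenvalues of the linearized equation. The principle of linearized stability is what justifies this practice.

For nerve pulses, the passage from linear to nonlinear stability goes back to Evans \cite{evans}; see also Bates and Jones \cite{bates}. For neuronal network models, Sandstede \cite{sandstede} deduced nonlinear stability from spectral stability through a spectral mapping theorem. Monotone scalar fronts can be treated by comparison \cite{chen} or by functional inequalities \cite{lang}, but these methods rely on a positivity that inhibition destroys.

The closest work is that of Habib and Veltz, whose main stability result \cite[Theorem~1]{HV} assumes information on the eigenvalues alone. Its proof uses the structure theory of quasi-compact semigroups and freezes the wave with a phase condition. The resulting quasilinear equation is then handled by a time change and a stability theorem of Grabosch and Heijmans. That result cannot be proved exactly as printed, because it has a counterexample (proposition~\ref{prop:example}). We add two conditions, prove the result under them (theorem~\ref{th:main}), and show that both are implied by its conclusion (theorem~\ref{th:converse}).

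Our proof has three steps. First, in the laboratory frame the equation has no space derivative, so a solution can be cut at $x=0$ and each half compared with the flow at an end state. Second, a weak limit of approximate eigenvectors shows that the linear flow contracts modulo the translation mode. Third, the distance to a suitable translate of the wave is halved in a fixed time, and this is iterated.

Several ideas are borrowed. Comparing the linear flow with a stable one up to a compact error is classical \cite{bates,sandstede} and is also the plan of \cite{HV}. The second step combines Weyl's singular sequences with the Fourier argument behind the spectral mapping theorem for eigenvalues \cite[Section~IV.3]{EN}. The third step is the phase resetting used by van Winden \cite{vw}, who takes linear stability as an assumption. What we add is the direct route from the eigenvalues to the one linear estimate that this iteration needs, without locating the spectrum of the generator or constructing an invariant splitting.

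Section~\ref{sec:model} recalls the model and section~\ref{sec:results} states the results. Section~\ref{sec:proof} contains the whole proof of theorem~\ref{th:main}. Section~\ref{sec:nec} examines its hypotheses and section~\ref{sec:disc} is a brief discussion. The counterexample is in the appendix.

\section{The neural field model}\label{sec:model}

As in \cite{HV}, the activities $\mfu=(u,v)$ of the two populations obey
\begin{align*}
\partial_t u&=-u+S(a_{ee}K_e*u-a_{ei}K_i*v-\theta_e),\\
\tau\partial_t v&=-v+S(a_{ie}K_e*u-a_{ii}K_i*v-\theta_i)
\end{align*}
on $\R$, where $\tau>0$, $a_{jk}\geq0$ and $K_e,K_i$ are probability densities. We abbreviate this system to
\begin{equation}\label{eq:nf}
\frac{d\mfu}{dt}=\mF(\mfu):=-\mL\mfu+\mL S(\mW\mfu-\theta),\qquad \mL:=\operatorname{diag}(1,\tau^{-1}).
\end{equation}
Here $S$ acts componentwise, and $\mW$ is convolution with the matrix $W(x)$ whose entries are $W_{je}=a_{je}K_e$ and $W_{ji}=-a_{ji}K_i$.

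A TW $(\bv,\bc)$ is a solution $\bv(x-\bc t)$ whose profile tends to homogeneous equilibria $\bv^\pm$ at $\pm\infty$. These are its \emph{end states}. They coincide for a pulse and differ for a front. The profile solves $\bc\partial\bv+\mF(\bv)=0$.

\section{Notations and main results}\label{sec:results}

\subsection{Notations}

We write $\norm{\cdot}$ for the norm of $\Lp^2=\Lp^2(\R,\R^2)$ and for the associated operator norm. Spaces are complexified in spectral arguments, and $\Sigma$ denotes the spectrum. We set $\rho(\gamma)f:=f(\cdot-\gamma)$, $\bv_\gamma:=\bv(\cdot+\gamma)$ and $\phi:=\partial\bv$. The constant $C$ may change from line to line.

The matrix $\mD(x):=\operatorname{diag}S'(\mW\bv(x)-\theta)$ has limits $\mD_\pm$ at $\pm\infty$. The linearizations at the wave and at its end states are
\[
\mA:=\bc\partial+\mB,\qquad \mB:=-\mL+\mL\mD\mW,\qquad \mB_\pm:=-\mL+\mL\mD_\pm\mW,
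\]
where $\mA$ has domain $\Hp^1$. The operator $\mB_\pm$ is the Fourier multiplier with symbol
\[
\hat\mB_\pm(k)=-\mL+\mL\mD_\pm\hat W(k),\qquad \hat W(k):=\int_\R W(x)e^{-ikx}dx.
\]

\subsection{Stability of traveling waves}

We use the notion of stability of \cite[Definition~1]{HV}.

\begin{definition}\label{def:stable}
A TW is \emph{exponentially and asymptotically orbitally stable} in $\Lp^2$ if there are $M\geq0$ and $\alpha>0$ with the following property. For each small $\epsilon>0$ there is $\delta>0$ such that every solution starting within $\delta$ of a translate of $\bv$ satisfies, for some $\gamma\in\R$,
\[
\norm{\mfu(t)-\bv(\cdot-\bc t+\gamma)}\leq\min(\epsilon,Me^{-\alpha t}),\qquad t\geq0.
\]
\end{definition}

Our standing hypotheses follow from Hypotheses 1--3 of \cite{HV}, since $\mathrm W^{1,1}\subset\Lp^1\cap\Lp^2$.

\begin{hypothesis}\label{h:S}
$S\in C^2(\R,[0,1])$, and $S'$ and $S''$ are bounded.
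\end{hypothesis}
\begin{hypothesis}\label{h:v}
$\bc\neq0$ and $\phi\in\Lp^2\setminus\{0\}$.
\end{hypothesis}
\begin{hypothesis}\label{h:K}
$K_e,K_i\in\Lp^1(\R)\cap\Lp^2(\R)$.
\end{hypothesis}

Differentiating the profile equation gives $\phi\in\Hp^1$ and $\mA\phi=0$.

\begin{theorem}\label{th:main}
Let $(\bv,\bc)$ be a TW and let hypotheses \ref{h:S}--\ref{h:K} hold. Suppose that
\begin{itemize}
\item[(a)] $\mA$ has no eigenvalue $\lambda\neq0$ with $\Re\lambda\geq0$;
\item[(b)] zero is algebraically simple: $\ker\mA^2=\spn\{\phi\}$;
\item[(c)] the end states are linearly stable: for every $k\in\R$, the eigenvalues of the $2\times2$ matrices $\hat\mB_\pm(k)$ have negative real part.
\end{itemize}
Then there are $\delta_0,M,\alpha>0$ such that, whenever $\eta:=\norm{\mfu(0)-\bv_{\gamma_0}}\leq\delta_0$ for some $\gamma_0\in\R$, there is $\gamma$ with $|\gamma-\gamma_0|\leq M\eta$ and
\begin{equation}\label{eq:main}
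\norm{\mfu(t)-\bv(\cdot-\bc t+\gamma)}\leq M\eta\, e^{-\alpha t},\qquad t\geq0.
\end{equation}
In particular, the TW is stable in the sense of definition~\ref{def:stable}.
\end{theorem}

This contains the usual form of the principle, which is the one announced in the text preceding \cite[Theorem~1]{HV}.

\begin{corollary}\label{cor:spec}
Let hypotheses \ref{h:S}--\ref{h:K} and (b) hold. If $\Sigma(\mA)\setminus\{0\}\subset\{\Re\leq-\kappa\}$ for some $\kappa>0$, then the conclusion of theorem~\ref{th:main} holds.
\end{corollary}

\subsection{Sharpness of the hypotheses}

Theorem~1 of \cite{HV} claims stability with (a)--(c) replaced by
\begin{equation}\label{eq:HV}
\ker\mA=\spn\{\phi\},\qquad \sup\{\Re\lambda:\ \lambda\neq0\text{ is an eigenvalue of }\mA\}<0.
\end{equation}

\begin{proposition}\label{prop:example}
There is a model \eqref{eq:nf}, with logistic $S$, smooth even positive kernels and three homogeneous equilibria, that has a TW satisfying \eqref{eq:HV} and Hypotheses 1--3 of \cite{HV} but not stable in the sense of definition~\ref{def:stable}.
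\end{proposition}

\begin{theorem}\label{th:converse}
Let hypotheses \ref{h:S}--\ref{h:K} hold and let $\ker\mA=\spn\{\phi\}$. If the TW is stable in the sense of definition~\ref{def:stable}, then (a), (b) and (c) hold.
\end{theorem}

Thus, under the hypotheses of \cite[Theorem~1]{HV}, its conclusion is true if and only if (b) and (c) hold.

\begin{remark}
Both conditions enter the argument of \cite{HV} tacitly. The proof of Theorem~3 there writes the semigroup as a projector onto $\ker\mA$ plus a decaying term, which requires (b). The proof of Lemma~3 there asserts that $\mL\mD\mW$, cut off to large $|x|$, has small norm. Testing on distant translates shows that this norm is at least $\norm{\mL\mD_\pm\mW}$. The assertion therefore holds only if $\mB_\pm=-\mL$, in which case (c) is automatic.
\end{remark}

\section{Stability of traveling waves}\label{sec:proof}

Hypotheses \ref{h:S}--\ref{h:K} are in force from now on. By Young's inequality $\mB$ is bounded. Hence $\mA$ is a bounded perturbation of the generator of translations, and it generates a strongly continuous semigroup $\mT(t)$ on $\Lp^2$ \cite[Section~III.1]{EN}. We have $\mT(t)\phi=\phi$.

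\subsection{Linear stability of traveling waves}

We first show that weakly null perturbations only feel the end states. Let $\chi_\pm$ be the indicator function of $\{\pm x>0\}$.

\begin{lemma}\label{lem:far}
If $f_n\rightharpoonup0$ weakly in $\Lp^2$, then for each $t\geq0$
\[
\norm{\rho(\bc t)\mT(t)f_n-e^{t\mB_+}\chi_+f_n-e^{t\mB_-}\chi_-f_n}\to0.
\]
\end{lemma}

\begin{proof}
The function $y_n(t):=\rho(\bc t)\mT(t)f_n$ solves the linearized equation in the laboratory frame, $\dot y_n=-\mL y_n+\mL\mD(\cdot-\bc t)\mW y_n$. Multiply it by $\chi_\pm$ and apply Duhamel's formula:
\begin{equation}\label{eq:cut}
\chi_\pm y_n(t)=e^{t\mB_\pm}\chi_\pm f_n+\int_0^te^{(t-s)\mB_\pm}\mE_\pm(s)y_n(s)\,ds.
\end{equation}
Here $\mE_\pm(s)$ is the integral operator with kernel $m(x,x')W(x-x')$, where
\[
m(x,x')=\mL\big[\chi_\pm(x)\mD(x-\bc s)-\chi_\pm(x')\mD_\pm\big].
\]
The function $m$ is bounded, and it tends to zero when $|x|\to\infty$ with $x-x'$ bounded. Truncate the kernel to $\{|x-x'|\leq R,\ |x|\leq R'\}$. By Young's inequality, this changes the operator arbitrarily little in norm if $R$, and then $R'$, are large. The truncated kernel is square integrable, so $\mE_\pm(s)$ is compact.

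Since $y_n(s)\rightharpoonup0$, the integrand in \eqref{eq:cut} tends to zero in norm for each $s$. It is uniformly bounded, so the integral tends to zero. Now add the two identities \eqref{eq:cut}.
\end{proof}

Let $\Pi$ be the orthogonal projector onto $\phi^\perp$.

\begin{proposition}\label{prop:lin}
If (a), (b) and (c) hold, then $\norm{\Pi\mT(\ell)}\leq\frac14$ for some integer $\ell\geq1$.
\end{proposition}

\begin{proof}
By (c) and the Riemann--Lebesgue lemma, the matrices $\hat\mB_\pm(k)$ and their limit $-\mL$ form a compact set of matrices with eigenvalues in $\{\Re<0\}$. Their exponentials therefore decay uniformly, and Plancherel's theorem gives $\norm{e^{t\mB_\pm}}\to0$ as $t\to\infty$.

Put $\mQ:=\Pi\mT(1)$. Since $\mT(t)\phi=\phi$, we have $\mQ^j=\Pi\mT(j)$ for $j\geq1$. By Gelfand's formula, it suffices to show that $\mQ$ has spectral radius less than one. Suppose not, and take $\mu\in\Sigma(\mQ)$ of maximal modulus, so that $|\mu|\geq1$. A boundary point of the spectrum is an approximate eigenvalue, so there are unit vectors $f_n$ with $\mQ f_n-\mu f_n\to0$. Along a subsequence $f_n\rightharpoonup f$, and $\mQ f=\mu f$. If $f=0$, lemma~\ref{lem:far} gives
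\[
1\leq|\mu|^j=\lim_{n\to\infty}\norm{\Pi\mT(j)f_n}\leq\norm{e^{j\mB_+}}+\norm{e^{j\mB_-}},
\]
which is false for large $j$. Hence $f\neq0$. Moreover $f\perp\phi$ and $\mT(1)f-\mu f\in\spn\{\phi\}$.

For each $\lambda$ with $e^\lambda=\mu$, we have $\Re\lambda\geq0$, and the vector $h:=\int_0^1e^{-\lambda t}\mT(t)f\,dt$ lies in $\Hp^1$ and satisfies
\[
(\mA-\lambda)h=\mu^{-1}\mT(1)f-f=a\phi\qquad\text{for some }a\in\mathbb C.
\]
As $\lambda$ runs over the logarithms of $\mu$, the numbers $\langle h,f\rangle$ are the Fourier coefficients of a continuous function on $[0,1]$ that equals $\norm{f}^2$ at $t=0$. We may thus choose $\lambda$ with $\langle h,f\rangle\neq0$, and then $h\notin\spn\{\phi\}$. If $\lambda=0$, this contradicts (b). If $\lambda\neq0$, then $h+a\phi/\lambda$ is an eigenvector for $\lambda$, which contradicts (a).
\end{proof}

\subsection{The nonlinear flow}

From $\bv_a-\bv=\int_0^a\phi(\cdot+s)\,ds$ and $\phi\in\Hp^1$ we get
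\begin{equation}\label{eq:shift}
\norm{\bv_a-\bv}\leq|a|\norm{\phi},\qquad \norm{\bv_a-\bv-a\phi}\leq\tfrac12a^2\norm{\partial\phi}.
\end{equation}
The map $\mF:\bv+\Lp^2\to\Lp^2$ is well defined because $\mF(\bv)=-\bc\phi$, and it is globally Lipschitz, with constant $\Lambda$ say. So \eqref{eq:nf} is an ordinary differential equation on $\bv+\Lp^2$ with global solutions. Let $\Phi_t(\mfu(0)):=\rho(-\bc t)\mfu(t)$ be its flow seen from the wave frame. This flow commutes with translations, fixes every $\bv_\gamma$, and is $e^{\Lambda t}$-Lipschitz by Gronwall's lemma.

The perturbation $w(t):=\Phi_t(\bv+f)-\bv$ satisfies Duhamel's formula
\begin{equation}\label{eq:duh}
w(t)=\mT(t)f+\int_0^t\mT(t-s)\mN(w(s))\,ds,
\end{equation}
where $\mN(w):=\mF(\bv+w)-\mF(\bv)-\mB w$. Taylor's formula gives $|\mN(w)|\leq C|\mW w|^2$ pointwise. As $W\in\Lp^1\cap\Lp^2$, it follows that
\begin{equation}\label{eq:quad}
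\norm{\mN(w)}\leq C\norm{\mW w}_{\infty}\norm{\mW w}\leq C\norm{w}^2.
\end{equation}

\subsection{Proof of theorem~\ref{th:main}}

\begin{proof}
Fix $\ell$ as in proposition~\ref{prop:lin}. For real $f\in\Lp^2$, write $\mT(\ell)f=a\phi+\Pi\mT(\ell)f$, with $a\in\R$ and $|a|\leq C\norm f$. Since $\norm{w(s)}\leq e^{\Lambda s}\norm f$, formulas \eqref{eq:shift}--\eqref{eq:quad} give
\[
\norm{\Phi_\ell(\bv+f)-\bv_a}\leq\norm{\Pi\mT(\ell)f}+C\norm f^2\leq\tfrac12\norm f
\]
for $\norm f\leq\delta_0$, if $\delta_0\leq1$ is small enough.

By translation invariance the same estimate holds around every $\bv_\gamma$. Starting from $\gamma_0$, we obtain by induction phases $\gamma_j$ such that
\[
\norm{\Phi_{j\ell}(\mfu(0))-\bv_{\gamma_j}}\leq2^{-j}\eta,\qquad|\gamma_{j+1}-\gamma_j|\leq C2^{-j}\eta.
\]
They converge to a limit $\gamma$, and $|\gamma-\gamma_j|\leq C2^{-j}\eta$. For $j\ell\leq t\leq(j+1)\ell$,
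\[
\norm{\Phi_t(\mfu(0))-\bv_\gamma}\leq e^{\Lambda\ell}2^{-j}\eta+|\gamma-\gamma_j|\norm\phi\leq C2^{-j}\eta.
\]
This is \eqref{eq:main} with $\alpha=(\log2)/\ell$. In definition~\ref{def:stable}, take $\delta=\min(\delta_0,\epsilon/M)$.
\end{proof}

\section{Role of the hypotheses}\label{sec:nec}

\subsection{Proof of corollary~\ref{cor:spec}}

\begin{proof}
Only (c) needs checking. Let $z$ be an eigenvalue of $J(k):=i\bc k+\hat\mB_\pm(k)$, with eigenvector $\zeta$. Take a nonzero smooth $g$ with compact support in $\{\pm x>0\}$, and set $f_n:=n^{-1/2}g(x/n)e^{ikx}\zeta$. These functions have constant norm, their supports move to $\pm\infty$, and their Fourier transforms concentrate at $k$. Hence $(\mA-z)f_n\to0$ and $z\in\Sigma(\mA)$.

The open set of $k$ for which $J(k)$ has an eigenvalue in $\{\Re>-\kappa\}$ therefore equals the closed set $\{k:\det J(k)=0\}$. This set is bounded because $\bc\neq0$, so it is empty. This gives (c).
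\end{proof}

\subsection{Proof of theorem~\ref{th:converse}}

We compare the linear and nonlinear flows over a logarithmically long time, as in classical instability proofs \cite[Section~5.1]{henry}.

\begin{proof}
Take $M,\alpha$ and one admissible $\delta$ from definition~\ref{def:stable}. For real $f$ with $0<\norm f\leq\delta$, the solution of \eqref{eq:duh} satisfies
\begin{equation}\label{eq:cauchy}
\norm{w(t+s)-w(t)}\leq2Me^{-\alpha t},\qquad s,t\geq0.
\end{equation}
Let $\omega$ be the growth bound of $\mT$. It is nonnegative since $\mT(t)\phi=\phi$. Put $b:=\omega+\alpha/4$, so that $\norm{\mT(t)}\leq C_1e^{bt}$ for some $C_1\geq1$. With $r(t):=\max_{0\leq s\leq t}e^{-bs}\norm{w(s)}$, formulas \eqref{eq:duh} and \eqref{eq:quad} give
\[
\norm{w(t)-\mT(t)f}\leq C_2e^{2bt}r(t)^2,\qquad r(t)\leq C_1\norm f+C_2e^{bt}r(t)^2.
\]
By continuity, $r(t)\leq2C_1\norm f$ as long as $4C_1C_2e^{bt}\norm f<1$.

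Let $t$ be large and consider any $f$ of norm $e^{-(b+\alpha/2)t}$. The above bounds give $\norm{w(t+s)-\mT(t+s)f}\leq Ce^{-\alpha t}$ for $0\leq s\leq1$. Combining this with \eqref{eq:cauchy} and dividing by $\norm f$, we find
\[
\norm{\mT(t+s)-\mT(t)}\leq Ce^{(\omega-\alpha/4)t},\qquad0\leq s\leq1.
\]
Summing these increments gives $\omega\leq\max(0,\omega-\alpha/4)$, so $\omega=0$. The increments are then summable, and $\mT(t)$ converges in norm to an operator $\mP$.

This convergence implies (a). It also implies (b), because $\mT(t)h=h+t\mA h$ for $h\in\ker\mA^2$. Finally $\mT(s)\mP=\mP$ for all $s$, so the range of $\mP$ lies in $\ker\mA=\spn\{\phi\}$. Given $f\in\Lp^2$, put $f_n:=\rho(\pm n)f$. Then $f_n\rightharpoonup0$, $\mP f_n\to0$ and $\chi_\mp f_n\to0$. Since $\mB_\pm$ commutes with translations, lemma~\ref{lem:far} gives
\[
\norm{e^{t\mB_\pm}f}=\lim_{n\to\infty}\norm{(\mT(t)-\mP)f_n}\leq\norm{\mT(t)-\mP}\norm f.
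\]
Hence $\sup_k|e^{t\hat\mB_\pm(k)}|=\norm{e^{t\mB_\pm}}\to0$ as $t\to\infty$, which implies (c).
\end{proof}

\section{Discussion}\label{sec:disc}

Two choices keep the proof short. Cutting in the laboratory frame treats fronts and pulses alike, and the only errors it creates are compact. Moving the phase at discrete times avoids the term $\dot\gamma\,\partial w$, which is what makes the frozen equation quasilinear.

The practical message of \cite{HV} survives in amended form. Stability can be read from the eigenvalues of $\mA$, counted with algebraic multiplicity, once the matrices $\hat\mB_\pm(k)$ have been checked at every wave number. Checking $k=0$ is not enough: in the example below, both end states are stable for the space clamped system. That example violates (c). We have not constructed one that violates (b) alone, though this is what one expects at a fold of TWs. We make no claim about the results of \cite{HV} on center manifolds and modulated waves.

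\appendix
\section{Proof of proposition~\ref{prop:example}}

We place an excitatory front next to an uncoupled inhibitory population that has a Turing instability. Take
\[
S(I)=\frac1{1+e^{-50I}},\quad\tau=a_{ee}=a_{ii}=1,\quad a_{ei}=a_{ie}=0,\quad\theta_e=\tfrac14,\quad\theta_i=-\tfrac12.
\]
Let $K_e$ be the standard Gaussian density and let $K_i:=\frac12(K_e(\cdot-\pi)+K_e(\cdot+\pi))$.

\medskip\noindent\textbf{The equilibria.}
The equation $v=S(\frac12-v)$ has the single solution $v=\frac12$. Put $\sigma(u):=S(u-\frac14)$ and $g(u):=\sigma(u)-u$. At $0,\frac18,\frac14,\frac12,1$ the signs of $g$ are $+,-,+,+,-$, and $g'$ has at most two zeros. So $g$ has exactly three zeros, all simple, with $0<u_1<u_2<\frac14$ and $u_3>\frac12$. In particular $\sigma'(u_1),\sigma'(u_3)<1<\sigma'(u_2)$. Moreover
\[
\int_{u_1}^{u_3}g>-\int_0^{1/4}u\,du+\int_{1/4}^{1/2}\left(\tfrac12-u\right)du=0.
\]

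\medskip\noindent\textbf{The wave.}
We use the theorem of Ermentrout and McLeod \cite{EM}, also stated in \cite[Theorem~1.2]{LP}. It applies to an even positive probability density $K_e\in\mathrm W^{1,1}$ and a smooth sigmoid $\sigma$ with $\sigma'>0$ that is bistable as above. After a reflection, it provides a decreasing $C^1$ solution of
\[
U-\bc U'=K_e*\sigma(U),\qquad U(-\infty)=u_3,\quad U(+\infty)=u_1,
\]
where $\bc$ has the sign of $\int_{u_1}^{u_3}g$. Thus $\bc>0$.

For $\Re\lambda\geq0$, the inverse of $1+\lambda-\bc\partial$ is convolution with $G_\lambda(x):=\bc^{-1}e^{(1+\lambda)x/\bc}\chi_-(x)$. As in \cite[Proposition~2.6]{LP}, put $\bar u:=G_0*\sigma(U)$. Then $K_e*\bar u=U$, so $\bv:=(\bar u,\frac12)$ is a TW. The derivative $\bar u'$ is negative, bounded and integrable, so $\phi\in\Lp^2\setminus\{0\}$. Hypothesis~2 of \cite{HV} also asks for some $\hat\mfu\in\Hp^2$ with $\langle\partial\hat\mfu,\phi\rangle\neq0$, which exists because $\partial\Hp^2$ is dense in $\Lp^2$. Hypotheses 1 and 3 there, on the smoothness of $S$ and of the kernels, clearly hold.

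\medskip\noindent\textbf{The eigenvalues.}
With $d:=\sigma'(U)>0$, we have $\mA=\operatorname{diag}(A_e,A_i)$, where
\[
A_e\psi=\bc\psi'-\psi+d\,(K_e*\psi),\qquad A_i\psi=\bc\psi'-\psi-\tfrac{25}2K_i*\psi.
\]
The symbol of $A_i$ is $i\bc k-1-\frac{25}2e^{-k^2/2}\cos\pi k$. It is injective in $k$, so $A_i$ has no eigenvalue.

For $A_e$ we use a standard Perron--Frobenius argument. Choose $q\in(0,1)$ and $R$ such that $d\leq q$ outside $[-R,R]$. Let $A_e\psi=\lambda\psi$ with $\psi\neq0$ and $\Re\lambda\geq0$, and put $p:=K_e*\psi$. Then $\psi=G_\lambda*(dp)$. So $p$ is nonzero, continuous, tends to zero at infinity, and satisfies
\begin{equation}\label{eq:PF}
|p|=|K_e*G_\lambda*(dp)|\leq H*(d|p|),\qquad H:=K_e*G_0>0,\quad\int H=1.
\end{equation}
The positive function $p_0:=-K_e*\bar u'$ satisfies $p_0=H*(dp_0)$. Set $\nu:=\max_{[-R,R]}|p|/p_0$ and $z:=|p|-\nu p_0$. Since $z\leq0$ on $[-R,R]$, we have $z\leq H*(dz)\leq q\sup z_+$, and hence $z\leq0$ everywhere. As $z$ vanishes somewhere and $H>0$, the inequality $z\leq H*(dz)$ forces $z\equiv0$.

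Equality therefore holds in \eqref{eq:PF}. This requires $\Re\lambda=0$, and it requires $e^{\lambda s/\bc}p(x-s)$ to have constant argument for $x\in\R$ and $s<0$. Thus $\lambda=0$, $p$ is a multiple of $p_0$, and $\psi$ is a multiple of $\bar u'$.

It remains to obtain a uniform gap. Replacing $d$ by $\min(d,q)$ changes $A_e$ by a Hilbert--Schmidt operator and gives a semigroup of norm at most $e^{-(1-q)t}$. A compact perturbation of the generator of an exponentially stable semigroup has only finitely many spectral values in $\{\Re\geq0\}$ \cite[Proposition~V.3.6 and Theorem~V.3.7]{EN}. Applied to $A_e+(1-q)/2$, this shows that $A_e$ has finitely many eigenvalues in $\{\Re\geq-(1-q)/2\}$. So \eqref{eq:HV} holds.

\medskip\noindent\textbf{Failure of stability.}
The matrices $\hat\mB_\pm(1)$ have the eigenvalue $-1+\frac{25}2e^{-1/2}>0$. Condition (c) fails, and by theorem~\ref{th:converse} the wave is not stable in the sense of definition~\ref{def:stable}.\qed

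\end{document}
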